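# Time-Uniform Stability and Generalization of Spectral Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Known stability bounds for spectral graph neural networks (GNNs) trained by gradient descent grow exponentially with the number of iterations. We remove the dependence on training time. On a sparse contextual stochastic block model with $n$ nodes, $m$ labels and $f$ features, we prove that the uniform transductive stability is $O((f+\log n)/m)$ at all iterations simultaneously, for almost every initialization, once this ratio is below a constant. The filter and the feature weights are trained jointly. The standard two-class and symmetric multi-class models need no regularization, and an arbitrarily small generic ridge penalty suffices for general multi-class models. A generalization bound that is uniform in time follows. For two classes we prove a matching lower bound and, in high dimension, determine the stability at convergence within a factor of four. Contrary to what earlier upper bounds suggest, strong homophily or heterophily makes it worse.

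## 1 Introduction

A learning algorithm is stable if exchanging one training sample barely changes its losses, and stable algorithms generalize (Bousquet & Elisseeff, 2002). In node classification the whole graph is visible during training, and the appropriate notion is uniform transductive stability (El-Yaniv & Pechyony, 2006). We study it for the spectral GNN

$$\Psi(M,X)=\operatorname{softmax}\big(g_\theta(M)XW\big),\qquad g_\theta=\sum_{k=0}^K\theta_kP_k, \tag{1}$$

where $M$ is the normalized adjacency matrix and $P_0,\dots,P_K$ is any basis of the polynomials of degree at most $K$. Both $\theta$ and $W$ are trained, so the objective is not convex.

The paper *Generalization of Spectral Graph Neural Networks*, cited as [GSG], analyzes (1) on the contextual stochastic block model (cSBM; Deshpande et al., 2018). Its Theorems 6, 8 and 13 bound the stability after $T$ steps of size $\eta$ by

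$$\frac{2\eta\alpha_1\beta}{m}\sum_{t=1}^T(1+\eta\alpha_2)^{t-1}, \tag{2}$$

where $\alpha_1,\alpha_2$ are Lipschitz and smoothness constants and $\beta$ bounds the gradients. Its Theorem 9 converts (2) into a generalization bound.

The quantity (2) exceeds one after $O(\log m)$ steps. *Does stability really deteriorate as training continues?* The conclusions of [GSG] about homophily are also drawn from this upper bound. *How does the stability itself depend on homophily?*

**Contributions.**

- We replace (2) by $O((f+\log n)/m)$, uniformly over $0\le T\le\infty$ (Theorem 7). The dimension $f$ may be a small constant fraction of $m$. Boundedness of the parameters is proved, not assumed.
- We bound the generalization gap by $O((f+\log n)/m+m^{-1/2})$ at all times (Theorem 8).
- We show that the stability rate is optimal (Theorem 9), and that exponential growth does occur from exceptional initializations (Proposition 10).
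- We identify the constant that governs stability at convergence, and show that it grows exponentially in the square of the homophily parameter (Theorem 9 and Proposition 11).

## 2 Related Works

**Previous work.** Stability bounds for graph convolutional networks are due to Verma & Zhang (2019), Cong et al. (2021) and Yang et al. (2024). Like (2), they contain a geometric sum over the iterations (Table 1). Capacity bounds (Esser et al., 2021; Martirosyan et al., 2026) do not involve $T$. They assume bounded parameters and do not control the effect of one label.

| Stability bound | Setting | Filter trained | Growth in $T$ | Matching lower bound |
|---|---|---|---|---|
| Verma & Zhang (2019); Yang et al. (2024) | inductive | no | exponential | no |
| Cong et al. (2021) | transductive | no | exponential | no |
| [GSG] | transductive, cSBM | yes | exponential | no |
| This paper | transductive, cSBM | yes | none | yes |

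Table 1: Stability bounds for GNNs trained with a constant step size.

For independent samples, Hardt et al. (2016) obtain time-uniform stability under strong convexity. Charles & Papailiopoulos (2018) use a global gradient inequality, and also show that gradient descent can be unstable on a nonconvex loss. The closest results in method are those of Mei et al. (2018), who transfer the landscape of a population risk to the empirical risk, and Yi et al. (2022), who bound the expected generalization error of algorithms that approach local minima. Both rely on isolated nondegenerate minima.

**Our work.** The minima of (1) are not isolated, because $(s\theta,W/s)$ defines the same network for every $s>0$. The node losses are also dependent. We borrow the landscape comparison from Mei et al. (2018), saddle avoidance from Lee et al. (2019), and the near-conservation of $\|\theta\|^2-\|W\|^2$ from Du et al. (2018). We use this last quantity to control the distance between two runs in the direction where the loss is flat. We then prove that the cSBM has the required landscape.

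## 3 Problem Setup

The labels $y_1,\dots,y_n$ are independent and uniform on $C\ge2$ classes. Given the labels, edges appear independently with probabilities $Q_{y_iy_j}/n$, where $Q\neq0$ is symmetric and nonnegative. Independently of the edges and of each other, the nodes receive features

$$x_i=(x_i^\circ,\xi_i)\in\mathbb R^r\times\mathbb R^{f-r},\qquad x_i^\circ\sim\Pi_{y_i},\quad \xi_i\sim\mathcal N(0,I),$$

with independent parts. The case $f=r$ is the multi-class model of [GSG]. The *noise coordinates* $\xi_i$ allow the dimension to grow. We put $M=D^{-1/2}AD^{-1/2}$, with zero rows at isolated nodes, and write $d_i$ for the degrees.

Adding one vector to all columns of $W$ does not affect the network, so we take $W\in\mathbb W_f=\{W\in\mathbb R^{f\times C}:W\mathbf 1=0\}$. Let $Z_i$ be the matrix with rows $(P_k(M)X)_i$. For $B=(B_0,\dots,B_K)\in\mathbb W_f^{K+1}$, write $Z_iB=\sum_k(P_k(M)XB_k)_i$. The logits of the network $\tau=(\theta,W)$ are $Z_i(\theta\otimes W)$. Parameters and data carry the Frobenius norm, and Hessians the operator norm.

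Let $\ell(y,z)=\log\sum_{y'}e^{z_{y'}}-z_y$ and $\ell_i(\tau)=\ell(y_i,Z_i(\theta\otimes W))$. For $I\subseteq[n]$ define

$$F_I(B)=\frac1{|I|}\sum_{i\in I}\ell(y_i,Z_iB)+\sum_k\omega_k\|B_k\|^2,\qquad L_I(\tau)=F_I(\theta\otimes W).$$

Here $\omega_k\ge0$, and $\omega=0$ is the objective of [GSG]. Gradient descent is $\tau^I_{t+1}=\tau_t^I-\eta\nabla L_I(\tau_t^I)$, started at $\tau_0$. The training set $S$ is a uniform $m$-subset of $[n]$, independent of the data. The generalization gap is

$$\mathcal G_T=\frac1{n-m}\sum_{j\notin S}\ell_j(\tau_T^S)-\frac1m\sum_{i\in S}\ell_i(\tau_T^S).$$

The local limit of the graph is a tree whose root $o$ has a uniform label. A node labelled $y$ has a Poisson$(Q_{yy'}/C)$ number of children labelled $y'$, and features are drawn as above. Replacing the average over $I$ by the expectation at $o$ defines the *population risks* $\bar F$ and $\bar L$.

### 3.1 Assumptions

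**Assumption 1** (Features). Each $\Pi_y$ is sub-Gaussian with support $\mathbb R^r$, and the class means $\pi_y$ are not all equal.

**Assumption 2** (Scaling). $Q$, $\Pi$, $K$, the basis and $\omega$ are fixed as $n\to\infty$. The sizes $f\ge r$ and $m\le0.9n$ may depend on $n$.

We write

$$\Delta=\frac{f+\log n}{m}.$$

"With high probability" (w.h.p.) means with probability tending to one. Constants in $O(\cdot)$ and $\lesssim$ may depend on the fixed quantities, $\eta$ and $\tau_0$. They never depend on $n$, $m$ or $f$, and they depend on $T$ only where $T$ is declared fixed.

## 4 General Results

**Definition 3** (Uniform Transductive Stability). For $i\in S$ and $j\notin S$, let $S^{ij}=(S\setminus\{i\})\cup\{j\}$. The stability at time $T$ is

$$\gamma_T=\max_{i\in S,\ j\notin S,\ v\in[n]}\big|\ell_v(\tau_T^S)-\ell_v(\tau_T^{S^{ij}})\big|.$$

For $T=\infty$ we use the limits of the iterates.

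We begin with a deterministic result. Put $J(\theta,W)=(\theta,-W)$. Call $L$ *scale invariant* if $L(s\theta,W/s)=L(\theta,W)$ for all $s>0$. Such a function satisfies $\langle\nabla L(\tau),J\tau\rangle=0$.

**Theorem 4** (Stability under Scale Invariance). *Let $\bar L$ be a scale invariant $C^2$ function whose iterates from $\tau_0$ have norm at most $R$ and converge to $\tau^*\ne0$. Put $e=J\tau^*/\|\tau^*\|$ and $\mathcal B=\{\|\tau\|\le R+1\}$. Suppose that $\|\nabla^2\bar L\|\le\Lambda$ on $\mathcal B$, that $\eta\le1/(\Lambda+2)$, and that*

$$\nabla^2\bar L(\tau)+ee^\top\succeq2\kappa I\quad\text{whenever }\|\tau-\tau^*\|\le\rho,$$

*where $0<\kappa\le1$ and $0<\rho\le\min(1,\kappa\|\tau^*\|/2)$. Let $t_1$ be a time at which the iterate is within $\rho_1=\kappa\rho/(4\Lambda+4)$ of $\tau^*$.*

*Let $L,L'$ be scale invariant $C^2$ functions whose gradients and Hessians are within $\epsilon_0=2^{-t_1}\rho_1$ of those of $\bar L$ on $\mathcal B$. Then their iterates $\tau_t,\tau_t'$ from $\tau_0$ stay in $\mathcal B$, have total path length at most $c_1$, and satisfy*

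$$\sup_t\|\tau_t'-\tau_t\|\le c_1\sup_t\|\nabla(L'-L)(\tau_t)\|,$$

*where $c_1$ depends only on $t_1,\Lambda,\kappa,\rho,R$.*

*Remark.* Exponential amplification is confined to the first $t_1$ steps. No constant involves the dimension or a third derivative. Appendix A contains the proof.

To apply Theorem 4, we need rescaling to be the only flat direction.

**Definition 5** (Regularity). The vector $\omega$ is *regular* for a model if, at every critical point $\tau$ of $\bar L$ with $\theta\otimes W\ne0$, the kernel of $\nabla^2\bar L(\tau)$ is $\mathbb RJ\tau$.

**Proposition 6.** *Under Assumption 1, regularity is unaffected by noise coordinates. Moreover:*

*(a) For every $Q$ and $\Pi$, almost every $\omega\in(0,\infty)^{K+1}$ is regular.*

*(b) $\omega=0$ is regular if $C=2$ and $r=1$.*

*(c) $\omega=0$ is regular for every $C$ if $Q$ has equal diagonal entries and equal off-diagonal entries, and $\Pi_y=\mathcal N(\pi_y,I)$ with means of equal norms and equal pairwise inner products.*

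The penalty in (a) can be arbitrarily small, and it does not make the objective convex. We can now state the main theorem.

**Theorem 7** (Time-Uniform Stability). *Under Assumptions 1 and 2, let $\omega$ be regular and let $R_0>0$. There is $\eta_0>0$ with the following property. For every $\eta\in(0,\eta_0]$ and almost every $\tau_0\in\mathbb R^{K+1}\times\mathbb W_r$ with $\|\tau_0\|\le R_0$, there are $c_0,c_1>0$ such that, if $\Delta\le c_0$, then w.h.p. gradient descent converges on $S$ and on every $S^{ij}$, and*

$$\sup_{0\le T\le\infty}\gamma_T\le c_1\,\frac{f+\log n}{m}.$$

*Proof sketch.* The population iterates are bounded and converge. For almost every start, the limit is a minimum that is flat only along rescaling. The empirical gradients and Hessians are uniformly close to the population ones, so Theorem 4 applies. Exchanging one label changes the gradient by $O(\sqrt{f+\log n}/m)$, and each node loss is $O(\sqrt{f+\log n})$-Lipschitz. Appendix B gives the full proof.

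*Remark.* In the theorem, $W_0$ is padded with zero rows. For fixed $f$ one can take $r=f$, which covers almost every initialization. In general, a rotation of the noise coordinates moves any given $W_0$ into the first $r+C$ rows, and those coordinates can be counted as part of $x_i^\circ$.

**Theorem 8** (Generalization Error Bound). *In the setting of Theorem 7, for every $\delta\in(0,1)$, with probability at least $1-\delta-o(1)$,*

$$\sup_{0\le T\le\infty}|\mathcal G_T|\lesssim\frac{(f+\log n)\log(e/\delta)}{m}+\sqrt{\frac{\log(e/\delta)}m},$$

*with a constant independent of $\delta$.*

*Remark.* Theorem 9 of [GSG] contains a term of order $\gamma\sqrt m$. Even with our value of $\gamma$, that term would be $(f+\log n)/\sqrt m$. For $\log n\ll f\ll m$, Theorem 8 also improves on the order $\sqrt{f/m}$ of norm-based capacity bounds. See Appendix C for the proof.

## 5 Further Analysis

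We now take $\omega=0$ and the two-class Gaussian model. The labels are $\pm1$. The matrix $Q$ has diagonal entries $d+\lambda\sqrt d$ and off-diagonal entries $d-\lambda\sqrt d$, where $d>0$ and $|\lambda|\le\sqrt d$. The features are $x_i\sim\mathcal N(\nu y_ie_1,I_f)$, with $\nu>0$ fixed. The edge homophily ratio tends to $(1+\lambda/\sqrt d)/2$.

Up to a rotation, this is the model of Theorem 13 in [GSG] with the features multiplied by $\sqrt f$. To return to that normalization, multiply the parameters by $f^{1/4}$ and the step size by $\sqrt f$. By Proposition 6, Theorems 7 and 8 apply for all $d$, $\lambda$, $\nu$ and $K$.

### 5.1 Uniform Transductive Stability

Let $\phi(h)=\log(1+e^{-h})$. Let $g^*$ be the polynomial of degree at most $K$ that minimizes $\mathbb E\,\phi\big(y_o(g(M)Xe_1)_o\big)$, and let $\mathcal R^*$ be the minimum. By Lemma 13 below, $g^*$ exists, is unique and is nonzero. Put

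$$h_o=y_o(g^*(M)Xe_1)_o,\qquad \sigma_o^2=(g^*(M)^2)_{oo},\qquad \Gamma=\frac{\|g^*\|_\infty^2}{\mathbb E[\sigma_o^2\phi''(h_o)]},$$

where $\|\cdot\|_\infty$ is the maximum modulus on $[-1,1]$.

**Theorem 9** (Sharpness). *Take $\eta$ and $\tau_0$ as in Theorem 7.*

*(a) There is $c>0$ such that, if $\Delta\le c$, then w.h.p. $\gamma_\infty\ge c\Delta$. Hence $\sup_T\gamma_T$ has exact order $(f+\log n)/m$.*

*(b) If $f/\log n\to\infty$ and $f/m\to0$, then for every $\epsilon>0$, w.h.p.*

$$\Big(\frac12-\epsilon\Big)\Gamma\frac fm\le\gamma_\infty\le(2+\epsilon)\Gamma\frac fm.$$

*Remark.* The constant $\Gamma$ does not depend on the basis, the step size or the initialization.

The null set in Theorem 7 cannot be removed.

**Proposition 10** (Exceptional Initializations). *Let $\lambda=0$, $f=1$, $K\ge1$ and $\Delta\to0$. Start from the filter $g_{\theta}(x)=x$ and $W=0$. For every sufficiently small $\eta$ there is $c>0$ such that, for each fixed $T\ge1$, w.h.p.*

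$$\gamma_T\ge c(1+c)^T\,\frac{\log n}m.$$

Both results are proved in Appendix D.

### 5.2 Main Factors in Stability

**Proposition 11** ($\Gamma$ and $\lambda,K$).

*(a) $\Gamma\ge1/\mathcal R^*$, and this lower bound is nondecreasing in $K$.*

*(b) If $\lambda=0$, then $\Gamma=1/\mathbb E\,\phi''(2\nu(\nu+\xi))$ with $\xi\sim\mathcal N(0,1)$, for all $d$ and $K$.*

*(c) If $K\ge1$, then $\Gamma\ge c_\nu\exp(c_\nu\lambda^2)$, where $c_\nu>0$ depends only on $\nu$.*

*Remark.* Proposition 16 of [GSG] states that its stability bound peaks at $\lambda=0$. The stability at convergence does not. In the regime of Theorem 9(b), and for large $|\lambda|$, it exceeds its value at $\lambda=0$ by a factor exponential in $\lambda^2$. Part (c) also shows that the constant in Theorem 7 cannot be uniform in $d$ and $\lambda$. The proof is in Appendix E.

### 5.3 Practical Implications

**Training time**: With enough labels per feature, early stopping is not needed for stability.

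**Accuracy and sensitivity**: An informative graph lowers the risk and flattens the loss near its minimum, so one atypical label has more influence. Higher accuracy can therefore come with worse uniform stability. This concerns the most affected node, and does not contradict the average gaps measured in [GSG].

## 6 Conclusion, Limitations, and Future Work

For generic initializations, the stability of a jointly trained spectral GNN on the cSBM is $O((f+\log n)/m)$ at all times, and this order is optimal.

Our analysis requires a fixed average degree and sub-Gaussian features. As in Theorems 8 and 13 of [GSG], the feature map is linear and training is full-batch. The constants in Theorems 7 and 8 are not explicit in $K$, $\lambda$ or $\tau_0$; we have an explicit constant only at convergence. For unpenalized models outside Proposition 6(b) and (c), regularity remains a hypothesis. We leave open the rate when it fails.

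## A Stability and Scale Invariance

### A.1 Proof of Theorem 4

Write $\nabla_t=\nabla L(\tau_t)$ and $\nabla'_t=\nabla L'(\tau'_t)$. Let $\bar\tau_t$ be the iterates for $\bar L$, and let $\mathcal U\subseteq\mathcal B$ be the closed ball of radius $\rho$ about $\tau^*$. Note that $\epsilon_0\le\rho_1\le\kappa\le1$.

(1) **Entering $\mathcal U$.** While $\tau_t\in\mathcal B$, we have $\|\tau_{t+1}-\bar\tau_{t+1}\|\le2\|\tau_t-\bar\tau_t\|+\epsilon_0$. By induction, $\|\tau_t-\bar\tau_t\|\le\rho_1$ for $t\le t_1$. Since $\nabla\bar L(\tau^*)=0$,

$$\|\tau_{t_1}-\tau^*\|\le2\rho_1,\qquad\|\nabla_{t_1}\|\le(2\Lambda+1)\rho_1.$$

(2) **Staying in $\mathcal U$.** If $H$ is an average of Hessians of $L$ or $L'$ over points of $\mathcal U$, then $\kappa I\preceq H+ee^\top\preceq(\Lambda+2)I$. Therefore

$$\|(I-\eta H)x\|\le(1-\eta\kappa)\|x\|+\eta|\langle e,x\rangle|. \tag{3}$$

If $\tau_t\in\mathcal U$, then $\nabla_t\perp J\tau_t$ gives $|\langle e,\nabla_t\rangle|\le\rho\|\nabla_t\|/\|\tau^*\|\le\kappa\|\nabla_t\|/2$. If also $\tau_{t+1}\in\mathcal U$, then $\nabla_{t+1}=(I-\eta H)\nabla_t$ for such an $H$, so $\|\nabla_{t+1}\|\le(1-\eta\kappa/2)\|\nabla_t\|$.

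The distance travelled from time $t_1$ up to and including a first exit from $\mathcal U$ is thus at most $2\|\nabla_{t_1}\|/\kappa\le\rho-2\rho_1$. Hence there is no exit, and

$$\sum_{t\ge t_1}\eta\|\nabla_t\|\le\rho. \tag{4}$$

The path length is at most $2(R+1)t_1+\rho$. The same conclusions hold for $L'$.

(3) **Comparing the runs.** Put $b=\sup_t\|\nabla(L'-L)(\tau_t)\|$ and $\delta_t=\tau'_t-\tau_t$. Then $\|\nabla'_t-\nabla_t-H_t\delta_t\|\le b$, where $H_t$ averages $\nabla^2L'$ over the segment $[\tau_t,\tau_t']$. In particular, $\|\delta_t\|\le2^{t_1}b$ for $t\le t_1$.

Let $q(\tau)=\|\theta\|^2-\|W\|^2$ and

$$p_t=q(\tau_t')-q(\tau_t)=\langle J(\tau_t+\tau_t'),\delta_t\rangle.$$

For $t\ge t_1$ we have $2\|\tau^*\||\langle e,\delta_t\rangle|\le|p_t|+2\rho\|\delta_t\|$. By (3) and the bound on $\rho$,

$$\|\delta_{t+1}\|\le(1-\eta\kappa/2)\|\delta_t\|+\eta(b+|p_t|/\rho).$$

Set $u_t=2^{t_1}b+\max_{t_1\le s\le t}|p_s|/\rho$. Induction gives $\|\delta_t\|\le2u_t/\kappa$. It follows that $\eta\|\nabla'_t-\nabla_t\|\le\eta(2\Lambda+3)u_t/\kappa\le2u_t/\kappa$.

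(4) **The flat direction.** Scale invariance gives the exact identity

$$q(\tau_{t+1})=q(\tau_t)+\eta^2q(\nabla_t). \tag{5}$$

Thus $|p_{t+1}-p_t|\le\eta^2(\|\nabla_t\|+\|\nabla_t'\|)\|\nabla_t'-\nabla_t\|$, and

$$u_{t+1}\le u_t\Big(1+\frac{2\eta}{\kappa\rho}\big(\|\nabla_t\|+\|\nabla'_t\|\big)\Big).$$

By (4), $u_t\le e^{4/\kappa}u_{t_1}$. Finally, $u_{t_1}\le2^{t_1}b\,(1+2(R+1)/\rho)$. ∎

## B Stability on General Multi-Class cSBM

### B.1 Lemmas for Theorem 7

For $L(\theta,W)=F(\theta\otimes W)$, the Hessian form in the direction $(a,V)$ is

$$\nabla^2F\,[a\otimes W+\theta\otimes V]^2+2\langle\nabla F,a\otimes V\rangle, \tag{6}$$

with the derivatives of $F$ taken at $\theta\otimes W$.

**Lemma 12** (Local Statistics).

*(a) W.h.p., $\max_id_i=o(\log n)$ and $\max_i\|Z_i\|^2\lesssim f+\log n$.*

*(b) For fixed $f$, all moments of $\|Z_i\|$ and $\|Z_o\|$ are bounded uniformly in $n$.*

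*(c) Let $f$ be fixed and $m\to\infty$. Let $\chi_i$ be a fixed measurable function of the radius-$(K+1)$ neighborhood of $i$, with its labels and features, such that $|\chi_i|\lesssim1+\|Z_i\|^2$. Then its averages over $S$, over $[n]\setminus S$ and over $[n]$ converge to $\mathbb E\chi_o$ in $L^2$.*

*Proof.* Each degree is dominated by a binomial variable of bounded mean. This gives bounded moments and the claim about the maximum degree. Since $\|M\|_{\rm op}\le1$, and $M^k=D^{1/2}(D^{-1}A)^kD^{-1/2}$ on non-isolated nodes,

$$\sum_j(M^k)_{ij}^2\le1,\qquad\sum_j(M^k)_{ij}\le\sqrt{1+d_i}. \tag{7}$$

Condition on the graph and the labels. By (7), each entry in the first $r$ columns of $Z_i$ has mean $O(\sqrt{1+d_i})$ and is $O(1)$-sub-Gaussian about its mean. Each row of the remaining columns is $\mathcal N(0,s^2I_{f-r})$ with $s=O(1)$. A union bound gives (a). The same estimates, which also hold on the tree, give (b).

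The labelled neighborhoods of fixed radius of two given nodes converge in total variation to two independent copies of the neighborhood of $o$. This is local convergence of inhomogeneous random graphs (van der Hofstad, 2024, Chapter 3), and attaching features preserves it. With (b), it gives $\mathbb E\chi_1\to\mathbb E\chi_o$ and $\operatorname{Cov}(\chi_1,\chi_2)\to0$. Exchangeability gives (c). ∎

**Lemma 13** (Population Risk).

*(a) $\bar F$ is smooth and coercive, its Hessian is positive definite, and $\nabla\bar F(0)\ne0$.*

*(b) If the noise rows of $W$ vanish, so do those of $\nabla\bar L$. If also $\theta\ne0$, then $\nabla^2\bar L$ is the direct sum of the Hessian for $f=r$ and $f-r$ copies of a positive definite matrix independent of $f$. The noise rows vanish at every critical point with $\theta\ne0$.*

*(c) On each ball, $\bar L$ and its first two derivatives have bounds and moduli of continuity independent of $f$.*

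*Proof.* (a) Smoothness follows from Lemma 12(b) and the bounded derivatives of $\ell$.

Given $B\ne0$, write $\sum_kP_k(M)XB_k=\sum_kM^kX\tilde B_k$, and take the largest $k$ with $\tilde B_k\ne0$. With positive probability the tree has a node $v$ at depth $k$. Its feature enters $Z_oB$ only through $(M^k)_{ov}x_v\tilde B_k$, and $(M^k)_{ov}>0$. The columns of $\tilde B_k$ are not all equal, and $x_v$ has full support. Hence

$$\varphi(B):=\mathbb E\big[\max_y(Z_oB)_y-(Z_oB)_{y_o}\big]>0.$$

The function $\varphi$ is continuous and positively homogeneous, and $\bar F\ge\varphi$. So $\bar F$ is coercive. The vector $Z_oB$ has zero sum and is nonzero with positive probability, and $\nabla_z^2\ell$ is positive definite on zero-sum vectors. So $\nabla^2\bar F\succ0$.

Let $\bar\pi$ be the average of the class means, and let $U$ have columns $\pi_y-\bar\pi$. The derivative of $\bar F$ at zero, in the direction given by the filter $1$ and the weights $U$, is $-\|U\|^2/C<0$.

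(b) $\bar L$ is invariant under orthogonal transformations of the noise coordinates. Sign changes and permutations of the noise rows give the claim about the gradient and the block structure. For $\theta\ne0$, the function $W\mapsto\bar F(\theta\otimes W)$ has a positive definite Hessian. Its only critical point is its minimizer, which is fixed by the sign changes.

(c) Two parameter points and one direction involve at most $3C$ noise directions. A rotation reduces every estimate to a compact set with $f\le r+3C$. ∎

**Lemma 14** (Population Dynamics). *Let $f=r$, let $\omega$ be regular, and let $R_0>0$. There are $R,\eta_0>0$ such that, for $\eta\le\eta_0$, the iterates for $\bar L$ from any $\|\tau_0\|\le R_0$ have norm at most $R$ and converge. For almost every such $\tau_0$, the limit $\tau^*$ satisfies $\theta^*\otimes W^*\ne0$ and $\nabla^2\bar L(\tau^*)\succeq0$.*

*Proof.* (1) **Boundedness.** Let $F_0=\max_{\|\tau\|\le R_0}\bar L$. Let $b$ bound $\|B\|$ on $\{\bar F\le F_0\}$, and set $R^4=(R_0^2+1)^2+4b^2$. Choose $\eta_0\le1/(2F_0)$ so small that every step from the ball of radius $R$ has length at most one and decreases $\bar L$ by at least $\frac\eta2\|\nabla\bar L\|^2$.

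Suppose the iterates up to time $t$ lie in that ball. At time $t+1$ we then have $\|\theta\otimes W\|\le b$, and (5) gives $|q|\le R_0^2+2\eta F_0\le R_0^2+1$. The identity $\|\tau\|^4=q(\tau)^2+4\|\theta\otimes W\|^2$ closes the induction. The squared gradients are summable, so all accumulation points are critical.

(2) **Critical points.** We claim that each nonzero critical point lies on a smooth manifold of critical points whose tangent space there is the kernel of the Hessian. If $\theta\otimes W\ne0$, the rescaling orbit is such a manifold, by regularity.

Otherwise, put $G(a,V)=\langle\nabla\bar F(0),a\otimes V\rangle$, a nonzero bilinear form. The point $(\theta,0)$ is critical exactly when $G(\theta,\cdot)=0$. Its Hessian form is

$$2G(a,V)+\nabla^2\bar F(0)[\theta\otimes V]^2.$$

This takes negative values, so the point is a strict saddle. If $\theta\ne0$, a kernel vector satisfies $G(\cdot,V)=0$, hence $V=0$, hence $G(a,\cdot)=0$. The kernel is therefore the linear space of critical points of the form $(a,0)$. The points $(0,W)$ are treated symmetrically.

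(3) **Convergence.** We use the Łojasiewicz argument (Absil et al., 2005). If zero is the only accumulation point, the iterates converge. Otherwise let $p\ne0$ be an accumulation point, and let $\mathcal M$ be its manifold from step (2).

Near $p$, the Hessian is bounded below in norm on the normal spaces of $\mathcal M$. Taylor expansion at the nearest point of $\mathcal M$ gives $\|\nabla\bar L(\tau)\|\gtrsim\operatorname{dist}(\tau,\mathcal M)$ and $|\bar L(\tau)-\bar L(p)|\lesssim\operatorname{dist}(\tau,\mathcal M)^2$.

The numbers $E_t=\bar L(\bar\tau_t)-\bar L(p)$ decrease to zero. If $E_t=0$, the iteration has stopped. Otherwise, whenever $\bar\tau_t$ is near $p$,

$$\sqrt{E_t}-\sqrt{E_{t+1}}\ge\frac{\eta\|\nabla\bar L(\bar\tau_t)\|^2}{4\sqrt{E_t}}\gtrsim\|\bar\tau_{t+1}-\bar\tau_t\|.$$

Summing, we see that once an iterate is close enough to $p$, the remaining path is too short to leave the neighborhood. The path has finite length and converges to $p$.

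(4) **Avoiding saddles.** Lee et al. (2019, Section 5.1 of arXiv:1710.07406) prove the following. For a $C^2$ function with Hessian norm at most $\Lambda'$, and for $\eta<1/\Lambda'$, the starting points from which gradient descent converges to a critical point with a negative Hessian eigenvalue form a null set. Apply this to $\bar L$ times a smooth compactly supported cutoff equal to one on the ball of radius $R+1$, decreasing $\eta_0$ if necessary. By step (2), it also excludes limits with $\theta\otimes W=0$. ∎

**Lemma 15** (Uniform Concentration). *For all $b,\epsilon>0$ there is $c>0$ such that, if $\Delta\le c$, the following hold w.h.p.*

*(a) For $I\in\{S,[n]\}$ and all $B$, $\ |I|^{-1}\sum_{i\in I}\|Z_iB\|^2\lesssim\|B\|^2$, with a constant independent of $b$ and $\epsilon$.*

*(b) For $I=S$, $I=[n]$ and every $I=S^{ij}$, the gradient and Hessian of $F_I$ are within $\epsilon$ of those of $\bar F$ on $\{\|B\|\le b\}$.*

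*Proof.* Let $I\in\{S,[n]\}$, $\|B\|\le b$ and $\|B'\|\le1$. For a function $\psi(y,z,z')$ that is Lipschitz in $(z,z')$, put $\psi_i=\psi(y_i,Z_iB,Z_iB')$. Let $\operatorname{av}(\psi)$ and $\operatorname{rms}(\psi)$ be the mean and the root mean square of $(\psi_i)_{i\in I}$. Let $\Xi$ be the matrix of noise coordinates, and let $\mathbb E_\Xi$ integrate over $\Xi$ alone.

(1) **Conditional means.** For $p=1,2$ we claim that

$$\sup_{B,B'}\big|\mathbb E_\Xi\operatorname{av}(\psi^p)-\mathbb E\psi_o^p\big|\to0\quad\text{in probability}. \tag{8}$$

Both terms are invariant under rotations of the noise rows of $(B,B')$, so we may assume $f\le r+2(K+1)C$. Lemma 12(c) then gives $\operatorname{av}(\psi^p)\to\mathbb E\psi_o^p$ in $L^1$ at each $(B,B')$. The Lipschitz constant in $(B,B')$ is at most a constant times the average of $1+\|Z_i\|^2$, which has bounded mean. A finite net shows that the supremum of the error tends to zero in $L^1$. Jensen's inequality gives (8).

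(2) **Deviations.** Since $\|P_k(M)\|_{\rm op}=O(1)$, both $\operatorname{av}(\psi)$ and $\operatorname{rms}(\psi)$ are $O_{b,\psi}(m^{-1/2})$-Lipschitz functions of $\Xi$. By Gaussian concentration, each deviates from its $\mathbb E_\Xi$-mean by more than $s$ with probability at most $2\exp(-c_{b,\psi}s^2m)$. Also, $\mathbb E_\Xi\operatorname{rms}(\psi)\le(\mathbb E_\Xi\operatorname{av}(\psi^2))^{1/2}$.

(3) **Nets.** Take $\psi=\|z'\|$, $s=1$, and a $\frac12$-net of the unit sphere of size $e^{O(f)}$. The moments of $\|Z_oB'\|$ are bounded independently of $f$, by rotation. Since $\operatorname{rms}(\psi)$ is a seminorm in $B'$, this proves (a) for small $c$.

By (a), $\operatorname{av}(\psi)$ and $\operatorname{rms}(\psi)$ are $O_\psi(1)$-Lipschitz in $(B,B')$ for any Lipschitz $\psi$, as are their population versions. An $s$-net has size $e^{O_{b,s}(f)}$. So for small $c$, w.h.p. and uniformly in $(B,B')$,

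$$|\operatorname{av}(\psi)-\mathbb E\psi_o|\le O_\psi(s),\qquad\operatorname{rms}(\psi)\le(\mathbb E\psi_o^2)^{1/2}+O_\psi(s). \tag{9}$$

(4) **Truncation.** Apart from the deterministic penalty, $\nabla F_I(B)[B']$ and $\nabla^2F_I(B)[B']^2$ are averages of smooth functions of $\zeta=(z,z')$ bounded by $2(1+\|\zeta\|^2)$. Multiply each by a smooth compactly supported cutoff with values in $[0,1]$, equal to one on $\{\|\zeta\|\le2a\}$, where $a\ge1$. The product is Lipschitz, so the first part of (9) applies to it.

The remainder is at most $16\psi^2$ with $\psi=(\|\zeta\|-a)_+$. Fourth moments give $\mathbb E\psi_o^2=O_b(a^{-2})$, and the second part of (9) applies. Choosing $a$, then $s$, then $c$ proves (b) for $S$ and $[n]$. By Lemma 12(a), exchanging one node changes the gradient and the Hessian by $O(\Delta)$. ∎

### B.2 Proof of Proposition 6

Lemma 13(b) proves the statement about noise coordinates, so let $f=r$.

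(a) The map $(\theta,W)\mapsto(\|W\|\theta,W/\|W\|)$ preserves $\bar L$. It is a submersion onto $\{\|W\|=1\}$, and the kernel of its differential is $\mathbb RJ\tau$. On that manifold $\bar L$ has the form

$$\Phi_\omega(\theta,W)=\Phi_0(\theta,W)+\sum_k\omega_k\theta_k^2.$$

It suffices to show that, for almost every $\omega$, the critical points of $\Phi_\omega$ with $\theta\ne0$ are nondegenerate.

Fix a nonempty $I\subseteq\{0,\dots,K\}$, and let $\mathcal M_I$ be the submanifold on which $\theta$ has support exactly $I$. Consider the differential of $\Phi_\omega|_{\mathcal M_I}$ as a function of $(\theta,W,\omega_I)$. At one of its zeros, suppose that a tangent vector $(a,V)$ annihilates the image of its derivative. Differentiating in $\omega_k$ gives $\theta_ka_k=0$ for $k\in I$, so $a=0$.

Scale invariance gives $\langle\nabla_W\bar L,W\rangle=\langle\nabla_\theta\bar L,\theta\rangle=0$, so $\nabla_W\bar L=0$. The Hessian on $\mathcal M_I$ in the direction $(0,V)$ is therefore $\nabla^2\bar F[\theta\otimes V]^2$. It must vanish, so $V=0$.

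The differential is thus transverse to the zero section. By parametric transversality (Sard's theorem), for almost every $\omega_I$ the restriction $\Phi_\omega|_{\mathcal M_I}$ has only nondegenerate critical points, and hence countably many. They do not depend on $\omega_{I^c}$, and they include all critical points of $\Phi_\omega$ in $\mathcal M_I$.

At each of the latter, the determinant of the full Hessian is a polynomial in $\omega_{I^c}$. The coefficient of $\prod_{k\notin I}\omega_k$ is $2^{|I^c|}$ times the nonzero restricted determinant. So the polynomial is nonzero almost everywhere. Fubini's theorem and a union over $I$ prove (a).

(b) and (c). We first show that, for $\theta\ne0$, the minimizer of $\bar F(\theta\otimes\cdot)$ is a multiple of the matrix $U$ from Lemma 13, and that the minimizer $B^*$ of $\bar F$ lies in $\mathbb R^{K+1}\otimes U$. In case (b) this holds because $\mathbb W_1$ is a line.

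In case (c), each permutation $\varsigma$ of the classes has an orthogonal map $O_\varsigma$ that sends $\pi_y$ to $\pi_{\varsigma(y)}$ and fixes the orthogonal complement of the means. The risk is invariant when both are applied to the weights. By uniqueness, the minimizers are fixed, so their columns satisfy $w_{\varsigma(y)}=O_\varsigma w_y$ and $\sum_yw_y=0$. Such columns lie in the span of the means, and the matrix $(\langle w_y,\pi_{y'}\rangle)$ is a multiple of $I-\mathbf 1\mathbf 1^\top/C$. The fixed space is therefore the line $\mathbb RU$.

At a critical point with $\theta\otimes W\ne0$, each factor minimizes the risk given the other. Hence $W$ is a nonzero multiple of $U$, and then $\theta\otimes W=B^*$. The second term of (6) vanishes. The first vanishes only if $a\otimes W+\theta\otimes V=0$, that is, if $(a,V)\in\mathbb RJ\tau$. ∎

### B.3 Proof of Theorem 7

Take $R$ and $\eta_0$ from Lemma 14, and take $\Lambda$ from Lemma 13(c) for the ball $\mathcal B$. Decrease $\eta_0$ so that $\eta_0\le1/(\Lambda+2)$. Let $\tau_0$ lie outside the null set of Lemma 14.

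By Lemma 13(b), the population trajectory is the same for every $f$. Regularity and Lemma 13(b) give $\nabla^2\bar L(\tau^*)+ee^\top\succeq3\kappa I$, with $\kappa\in(0,1]$ independent of $f$. Lemma 13(c) supplies $\rho$. Thus $\bar L$ satisfies the hypotheses of Theorem 4 with constants independent of $f$.

For small $c_0$, Lemma 15 and the chain rule show that w.h.p. $L_S$, $L_{[n]}$ and every $L_{S^{ij}}$ satisfy the closeness condition of Theorem 4. Their paths have finite length, so they converge. On $\mathcal B$ we have $\|\nabla\ell_v\|\lesssim\|Z_v\|\lesssim\sqrt{f+\log n}$ for all $v$. Since $L_{S^{ij}}-L_S=(\ell_j-\ell_i)/m$,

$$\sup_T\|\tau_T^{S^{ij}}-\tau_T^S\|\lesssim\frac{\sqrt{f+\log n}}m.$$

Multiplying by the Lipschitz constant of $\ell_v$ completes the proof. ∎

## C Generalization Error Bound

### C.1 Proof of Theorem 8

For fixed vectors $a_1,\dots,a_n$ in a Euclidean space and $p\ge2$, we have, with an absolute constant,

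$$\Big\|\frac1m\sum_{i\in S}a_i-\frac1n\sum_{i=1}^na_i\Big\|_{L^p}\lesssim\sqrt{\frac pm}\Big(\frac1n\sum_i\|a_i\|^2\Big)^{1/2}+\frac pm\max_i\|a_i\|. \tag{10}$$

This is the Rosenthal inequality of Pinelis (1994, Theorem 4.1). It transfers to sampling without replacement by Hoeffding's convex comparison (Hoeffding, 1963, Theorem 4; see Gross & Nesme, 2010, for vectors).

Put $\mathcal D=L_S-L_{[n]}$ and $p=2\log(e/\delta)$. Then

$$|\mathcal G_T|=\frac n{n-m}|\mathcal D(\tau_T^S)|\le10|\mathcal D(\tau_T^S)|.$$

By Lemma 15(a), w.h.p. $\mathcal D=O(1)$ on $\mathcal B$. So we may assume $p\Delta\le1$.

We compare with the run $\tau_t=\tau_t^{[n]}$ that uses all labels, which does not depend on $S$. Condition on the data, on the event that Lemma 12(a) and Lemma 15 hold for $[n]$. Let $\tau(s)$ be the unit-speed polygon through the points $\tau_t$. By Theorem 4, its length is $O(1)$. Put $B(s)=\theta(s)\otimes W(s)$ and $N=f+\log n$. The chain rule gives

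$$\Big|\frac d{ds}\ell_i(\tau(s))\Big|\lesssim\|Z_i\dot B(s)\|,\qquad\Big\|\frac d{ds}\nabla\ell_i(\tau(s))\Big\|\lesssim\sqrt N\big(1+\|Z_i\dot B(s)\|\big).$$

The first family, like $\ell_i(\tau_0)$, has root mean square $O(1)$ and maximum $O(\sqrt N)$. The second family, like $\nabla\ell_i(\tau_0)$, has root mean square $O(\sqrt N)$ and maximum $O(N)$. Apply (10), use $pN\le m$, and integrate in $s$ with Minkowski's inequality:

$$\Big\|\sup_t|\mathcal D(\tau_t)|\Big\|_{L^p}\lesssim\sqrt{p/m},\qquad\Big\|\sup_t\|\nabla\mathcal D(\tau_t)\|\Big\|_{L^p}\lesssim\sqrt{p\Delta}.$$

By Markov's inequality, both suprema obey these bounds, with an extra factor $e$, except with probability $2e^{-p}\le\delta$.

Intersect this event with that of Appendix B.3. Theorem 4 gives $\sup_t\|\tau_t^S-\tau_t\|\lesssim\sqrt{p\Delta}$. Since $\|\nabla^2\mathcal D\|\le2$ on $\mathcal B$,

$$|\mathcal D(\tau_t^S)|\le|\mathcal D(\tau_t)|+\|\nabla\mathcal D(\tau_t)\|\,\|\tau_t^S-\tau_t\|+\|\tau_t^S-\tau_t\|^2\lesssim\sqrt{p/m}+p\Delta.\qquad∎$$

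## D Stability on Specialized cSBM

Write $W=(w,-w)/\sqrt2$, so that $\ell_v=\phi\big(\sqrt2\,y_v(g_\theta(M)Xw)_v\big)$. Every node of the limiting tree has a Poisson$(d)$ number of children.

### D.1 A Lemma for Theorem 9

**Lemma 16.** *The essential supremum of $\sigma_o^2$ is at least $\frac12\|g^*\|_\infty^2$.*

*Proof.* Let the root have $b\ge1$ children. Let $a$ of them be leaves, and give each of the others $k$ leaf children. This finite tree has positive probability. As $k\to\infty$, deleting the entries between the root and its non-leaf children changes $M$ by $o(1)$ in operator norm.

What remains at the root is a star with $a$ edges of weight $b^{-1/2}$. Its spectral measure at the root is uniform on $\pm x$, where $x=\sqrt{a/b}$. Thus $\sigma_o^2\to\frac12\big(g^*(x)^2+g^*(-x)^2\big)$. Such $x$ are dense in $[0,1]$. ∎

### D.2 Proof of Theorem 9

Put $N=f+\log n$ and $c_*=\mathbb E[\sigma_o^2\phi''(h_o)]$.

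(1) **Coordinates.** By Appendix B.2, $w^*=w_1^*e_1$ with $w_1^*\ne0$, and $\tau^*$ realizes the filter $g^*$. Near $\tau^*$, the losses depend only on

$$z=(\beta,u)=\big(\sqrt2w_1\theta,\ (w_2,\dots,w_f)/w_1\big),$$

through the margins $h_v(z)=y_v\beta^\top Z_v(1,u)$. These are affine coordinates on the slice $w_1=w_1^*$, so Lemmas 13(c) and 15 apply in them.

At $z^*=(\beta^*,0)$, the population Hessian is $H^*=\operatorname{diag}(H_\beta,c_*I_{f-1})$, where $H_\beta\succ0$ does not depend on $f$. Indeed, given the graph and the labels, $\nabla_uh_v(z^*)$ is $\mathcal N(0,\sigma_v^2I_{f-1})$ with $\sigma_v^2=(g^*(M)^2)_{vv}$, and it is independent of the first feature column.

Let $z$ and $z^{ij}$ be the limits of training on $S$ and $S^{ij}$. Fix a small $\epsilon>0$. Apply Lemma 15, and Theorem 4 with $L=\bar L$. For small enough $c\le\epsilon$, w.h.p. all these limits are within $\epsilon$ of $z^*$, and the empirical Hessians on the segments between them are within $\epsilon$ of $H^*$. The implied constants below do not depend on $\epsilon$.

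(2) **Linearization.** We use the classical influence-function expansion (see Koh & Liang, 2017). Put $s_v=\nabla\ell_v(z)$ and $\langle a,b\rangle_*=a^\top(H^*)^{-1}b$. Stationarity gives $\sum_{i\in S}s_i=0$ and

$$z^{ij}-z=\tilde H^{-1}(s_i-s_j)/m,\qquad\|\tilde H-H^*\|\le\epsilon.$$

Both $\|s_v\|^2$ and $\|\nabla^2\ell_v\|$ are $O(N)$, and $N/m\le\epsilon$. Hence

$$m\big(\ell_v(z^{ij})-\ell_v(z)\big)=\langle s_v,s_i-s_j\rangle_*+O(\epsilon N).$$

For a lower bound, take $v=j$ and average over $i\in S$. For an upper bound, use the Cauchy–Schwarz inequality. We obtain

$$\max_{j\notin S}\|s_j\|_*^2-O(\epsilon N)\le m\gamma_\infty\le2\max_v\|s_v\|_*^2+O(\epsilon N). \tag{11}$$

Now $s_v=\phi'(h_v(z))\nabla h_v(z)$ and $\|\nabla h_v(z)-\nabla h_v(z^*)\|\lesssim\epsilon\sqrt N$. Lemma 12(a), applied to the first feature column, gives $\|\nabla_\beta h_v(z^*)\|^2\lesssim\log n$. Chi-square concentration and a union bound then show that w.h.p., for all $v$,

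$$\|s_v\|_*^2=\phi'(h_v(z))^2\,\frac{\sigma_v^2f}{c_*}+O\big(\epsilon N+\sqrt{f\log n}+\log n\big). \tag{12}$$

Since $|\phi'|\le1$ and $\sigma_v^2\le\|g^*\|_\infty^2$, this proves the upper bound in (b).

(3) **An influential test node.** Fix $\alpha\in(0,\frac12)$ and $b>0$. Given the labelled tree, $h_o$ is Gaussian with variance $\sigma_o^2$. By Lemma 16, the event $\{\sigma_o^2>\alpha\|g^*\|_\infty^2,\ h_o<-b-1\}$ has positive probability. By Lemma 12(c), applied to the first feature column, w.h.p. it holds at $\Omega_{\alpha,b}(n)$ test nodes.

By Lemma 15(a), only $O(\epsilon^2n)$ nodes have $|h_v(z)-h_v(z^*)|>1$. For small $\epsilon$, some test node $j$ therefore has $\sigma_j^2>\alpha\|g^*\|_\infty^2$ and $h_j(z)<-b$. Its main term in (12) is at least $\alpha\,\phi'(-b)^2\,\Gamma f$.

Taking $\alpha$ near $\frac12$ and $b$ large proves the lower bound in (b). Taking $\alpha=\frac14$ and $b=1$ proves (a) when $f\ge c_2\log n$, for a large constant $c_2$ independent of $\epsilon$.

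(4) **Small dimension.** Suppose $f<c_2\log n$. W.h.p. there are $\Omega(n)$ test nodes with $\sigma_j^2>\frac14\|g^*\|_\infty^2$, and all degrees are $o(\log n)$. We can greedily select $\lceil\sqrt n\rceil$ of these nodes at mutual distances greater than $2K$.

Given the graph, the labels and $S$, their margins $h_j(z^*)$ are independent Gaussians. The variances are bounded below, and the means are $o(\sqrt{\log n})$ by (7). So w.h.p. one of them satisfies $h_j(z^*)\le-2c_3\sqrt{\log n}$, for a constant $c_3>0$.

Since $|h_j(z)-h_j(z^*)|\lesssim\epsilon\sqrt N$, we get $h_j(z)\le-c_3\sqrt{\log n}$ for small $\epsilon$. Then $|\phi'(h_j(z))|\ge\frac12$. As $h_j(z)=\langle\beta,\nabla_\beta h_j(z)\rangle$, it follows that $\|s_j\|_*^2\gtrsim\log n\gtrsim N$. Now (11) completes (a). ∎

### D.3 Proof of Proposition 10

Let $Y_v=y_v(MX)_v$, and let $e_w$ be the unit vector of the scalar parameter $w$. Then $\nabla\ell_v(\tau_0)=-Y_ve_w/\sqrt2$. At $\lambda=0$ the labels are independent of the graph, so $\mathbb EY_o=0$ and $\tau_0$ is a critical point of $\bar L$.

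By step (2) of Lemma 14, $H=\nabla^2\bar L(\tau_0)$ has an eigenvalue $-\mu<0$. Its eigenvector is not orthogonal to $e_w$, because the $\theta\theta$ block of $H$ is zero. For $\eta\le1/\|H\|$ we have $I-\eta H\succeq0$, and therefore

$$a_T:=\sum_{t<T}e_w^\top(I-\eta H)^te_w\gtrsim(1+\eta\mu)^{T-1},$$

with a constant independent of $T$.

Now fix $T$. Write $x_k=\nu y_k+\xi_k$, and expand $\sum_{v\in S}Y_v$ in the orthonormal variables $y_vy_k$ (over unordered pairs) and $y_v\xi_k$. By (7), its second moment is at most $(2\nu^2+1)m$. So the initial gradients for $S$ and all $S^{ij}$ are $O_P(m^{-1/2})$.

The empirical Hessians are bounded by Lemma 15. Hence all runs remain within $O_P(m^{-1/2})$ of $\tau_0$ up to time $T$. In that region the empirical Hessians equal $H+o_P(1)$. Since $\|\nabla^2\ell_v\|\lesssim\log n=o(m)$, we also have $\nabla\ell_v=-Y_ve_w/\sqrt2+o_P(\sqrt{\log n})$ there, uniformly in $v$. Subtracting the two recursions gives

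$$\tau_T^{S^{ij}}-\tau_T^S=\frac{\eta(Y_j-Y_i)}{\sqrt2\,m}\sum_{t<T}(I-\eta H)^te_w+o_P\Big(\frac{\sqrt{\log n}}m\Big).$$

Thus the loss at $j$ changes by

$$-\frac{\eta\,a_T}{2m}\,Y_j(Y_j-Y_i)+o_P\Big(\frac{\log n}m\Big).$$

By Lemma 12(c), w.h.p. some training node $i$ is isolated, so $Y_i=0$, and $\Omega(n)$ test nodes lie on isolated edges. At those test nodes the $Y_j$ are conditionally independent Gaussians with unit variance and bounded means. W.h.p. one of them has $Y_j^2\ge\log n$. ∎

## E Analysis of Properties

### E.1 Proof of Proposition 11

(a) With $p=1/(1+e^h)$, we have $\phi''(h)=p(1-p)\le-\log(1-p)=\phi(h)$. Together with $\sigma_o^2\le\|g^*\|_\infty^2$, this gives $\Gamma\ge1/\mathcal R^*$. Increasing $K$ enlarges the class over which $\mathcal R^*$ is a minimum.

(b) At $\lambda=0$, the root's label and feature are independent of the rest of the tree. The posterior log-odds of $y_o$ are therefore $2\nu x_{o1}$. The log-odds minimize the logistic risk among all predictors, so $g^*\equiv2\nu$ and $\sigma_o^2=\|g^*\|_\infty^2$.

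(c) In this part all constants depend only on $\nu$. By (a), it suffices to prove $\mathcal R^*\lesssim e^{-c\lambda^2}$. Since $\mathcal R^*\le\log2$, we may assume $|\lambda|\ge1$. Then $d\ge\lambda^2\ge1$. Put $a=|\lambda|/\sqrt d\in(0,1]$ and

$$Y=\operatorname{sign}(\lambda)\,y_o(MXe_1)_o=\frac1{\sqrt{d\,d_o}}\sum_{j\sim o}\zeta_j,\qquad\zeta_j=\operatorname{sign}(\lambda)\,y_ox_{j1}\sqrt{d/d_j},$$

with $Y=0$ if $d_o=0$.

Given $d_o$, the $\zeta_j$ are independent and identically distributed, and $d_j\sim1+\operatorname{Poisson}(d)$ is independent of $y_ox_{j1}$. Jensen's inequality and $\mathbb E[d/d_j]\le1$ give $a\nu/2\le\mathbb E\zeta_j\le a\nu$.

The bound $\mathbb P(\operatorname{Poisson}(d)\le d/2)\le e^{-d/8}$ implies $\mathbb E\exp(d/(8d_j))\le e^{1/4}+1$. So $\zeta_j$ is a product of two sub-Gaussian variables, and its sub-exponential norm is $O(1)$. When $d_o\ge d/2$, Bernstein's inequality gives $\sum_j\zeta_j\ge d_oa\nu/4$ except with probability $e^{-cd_oa^2}$. Therefore

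$$\mathbb P(Y<a\nu/6)\le2e^{-c\lambda^2},\qquad\mathbb EY^2\lesssim\frac1d+a^2\le2a^2.$$

Use the filter $g(x)=\operatorname{sign}(\lambda)\lambda^2x/a$. Since $\phi(h)\le\min(e^{-h},\log2+|h|)$, the Cauchy–Schwarz inequality gives

$$\mathcal R^*\le\mathbb E\,\phi(\lambda^2Y/a)\lesssim e^{-\nu\lambda^2/6}+\lambda^2e^{-c\lambda^2/2}.\qquad∎$$
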